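\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\one}{\mathbf{1}_N}

\begin{document}

\title{\LARGE\bf A Short Convergence Proof for Distributed Optimization
Over Markovian Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Yi and Li: over
weight-balanced digraphs that switch according to an irreducible Markov
chain and have a strongly connected union, the consensus subgradient
algorithm with two step-sizes drives all agents to a common minimizer
almost surely. We add one term to the squared distance from a minimizer.
The term weights the disagreement seen by each graph by the time that
remains until this graph is next used. A one-step inequality then yields
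consensus and optimality together, along each sample path. No product of
random matrices, division of time into blocks, or martingale theorem is
needed, and the admissible range of step-sizes becomes larger.
\end{abstract}

\section{Introduction}

Many estimation, learning and resource allocation tasks in networks ask a
group of agents to minimize a sum of convex functions, each of which is
private to one agent. A basic method for such tasks is the distributed
subgradient algorithm \cite{NO,NOP}, which combines local averaging with a
local subgradient step.

The behavior of this algorithm depends on the communication model, and
several random models have been analyzed. \cite{LO} treated link failures
that are independent over time, and \cite{LOF} let the failures depend on
the agents' states. \cite{SN} used separate step-sizes for averaging and
for descent over independent noisy networks, and \cite{RTM} used two
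step-sizes for lossy communication over time-varying graphs. \cite{AE}
viewed random averaging as a random nonexpansive operator.

Temporal correlation calls for further arguments. Yi and Li \cite{YL} (see
also the journal version \cite{YL2}) proved almost sure convergence of the
algorithm with two step-sizes when the graph follows a finite irreducible
Markov chain. The proof in \cite{YL} expands products of random matrices
over blocks of time, bounds their expected norms, estimates three sums of
these bounds, and ends with a supermartingale argument. Two later works
allow more general dependence, and both also estimate matrix products.
Neither covers the step-sizes of \cite{YL}. Indeed, \cite{AT} requires
conditional edge weights above a fixed threshold, whereas the effective
weights in \cite{YL} tend to zero, and \cite{LFF} requires a square
summable consensus step-size, which that of \cite{YL} never is.

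In view of this, we look for a proof of the theorems of \cite{YL} in which
matrix products do not appear. An averaging step only acts on the
disagreement that the current graph can see. We therefore multiply the
disagreement seen by each graph by the waiting time until its next use.
At every step all waiting times but one drop by one, and this produces a
decrease proportional to the \emph{whole} disagreement. The one waiting
time that is reset belongs to the current graph, and the averaging step
pays for the reset up to a summable error. The Markov property is used
only to bound moments of the waiting times.

Several ingredients come from earlier work. Adding a correction term to a
nonstrict Lyapunov function is known as strictification \cite{MM}, and
\cite{HY} used corrected Lyapunov functions for fixed-point iterations with
unbounded delays. The closest analysis in spirit is \cite{Al}, which
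obtained a one-step decrease for gradient tracking with a quadratic norm
depending on future mixing matrices. That norm is built from
state-transition matrices, under the hypothesis that they contract over
windows of fixed length. Identity \eqref{avg} and the closing
quasi-Fej\'er argument are classical \cite{BC}, and \eqref{descent} is the
usual subgradient estimate, as in \cite{NO,NOP}. Our contribution is the
waiting-time term \eqref{psi} and its use in place of the consensus
analysis.

The rest of the paper proceeds as follows. Section II describes the
problem and the network, and Section III states the algorithm and the
theorems. Section IV contains the proofs and an example, and Section V
concludes. The Appendix verifies the key lemma and a supplementary rate
estimate.

{\it Notations}: $\one$ is the all-ones vector and $I_N$ is the identity
matrix. For vectors and matrices alike,
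$\langle Y,Z\rangle=\mathrm{tr}(Y^TZ)$ and
$\|Z\|=\langle Z,Z\rangle^{1/2}$. A nonnegative matrix $A=[a_{ij}]$ is
doubly stochastic if all its row and column sums equal $1$. Its digraph has
the edge $(j,i)$ exactly when $a_{ij}>0$, meaning that agent $i$ hears
agent $j$. A digraph is strongly connected if every node can be reached
from every other node along directed edges.

\section{Problem Formulation}

In this section, we recall the setting of \cite{YL}.

Each agent $i\in\mathcal{V}=\{1,\dots,N\}$ holds a convex, possibly
nonsmooth, function $f_i:\mathbb{R}^n\to\mathbb{R}$. Together the agents
have to solve
\begin{equation}\label{pro}
\min_{x\in\mathbb{R}^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x).
\end{equation}

\begin{assum}\label{as1}
\begin{enumerate}
\item The set $X^*$ of minimizers of $f$ is nonempty.
\item There is a constant $l$ with $\|g\|\le l$ for all
$g\in\partial f_i(x)$, $x\in\mathbb{R}^n$ and $i\in\mathcal{V}$.
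\end{enumerate}
\end{assum}

In particular, every $f_i$ is $l$-Lipschitz. We write $f^*=\min f$.

The available topologies are digraphs $\mathcal{G}_1,\dots,\mathcal{G}_m$
on $\mathcal{V}$ with adjacency matrices $A_1,\dots,A_m$. At time
$k=0,1,\dots$ the agents use $\mathcal{G}_{\theta(k)}$, where $\theta(k)$
is a time-homogeneous Markov chain on $\mathcal{I}=\{1,\dots,m\}$ with an
arbitrary initial distribution.

\begin{assum}\label{as2}
\begin{enumerate}
\item Every $A_q$, $q\in\mathcal{I}$, is doubly stochastic, and the union
of $\mathcal{G}_1,\dots,\mathcal{G}_m$ is strongly connected.
\item The chain is irreducible (it may be periodic).
\end{enumerate}
\end{assum}

\section{Distributed Algorithm and Main Results}

In this section, we state the algorithm and the two theorems of \cite{YL}.
Agent $i$ keeps an estimate $x_i(k)\in\mathbb{R}^n$, and $a_{ij}(k)$
denotes the $(i,j)$ entry of $A_{\theta(k)}$.

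\begin{algorithm}[htbp]
\caption{Consensus subgradient algorithm of \cite{YL}}\label{alg}
{\it Initialize:} The vectors $x_i(0)\in\mathbb{R}^n$ are arbitrary.

{\it Iterate:} At time $k$, agent $i$ selects any
$d_i(k)\in\partial f_i(x_i(k))$ and sets
\begin{equation}\label{update}
\begin{split}
x_i(k+1)=x_i(k)&+\alpha_k\sum_{j=1}^N a_{ij}(k)\big(x_j(k)-x_i(k)\big)\\
&-\beta_k d_i(k).
\end{split}
\end{equation}
\end{algorithm}

\begin{assum}\label{as3}
The step-sizes are
\begin{equation}\label{steps}
\alpha_k=\frac{a_1}{(k+1)^{\delta_1}},\qquad
\beta_k=\frac{a_2}{(k+1)^{\delta_2}},
\end{equation}
with $a_1,a_2>0$, $0<\delta_1<\delta_2\le1$ and
$\delta_2-\delta_1\ge\frac12$.
\end{assum}

Since $2\delta_2-\delta_1\ge1+\delta_1>1$, these step-sizes satisfy, for
some $k_0$,
\begin{equation}\label{gen}
\begin{gathered}
0<\alpha_k\le\tfrac12,\quad 0<\beta_{k+1}\le\beta_k\qquad(k\ge k_0),\\
\sum_k\beta_k=\infty,\qquad \sum_k\beta_k^2/\alpha_k<\infty.
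\end{gathered}
\end{equation}

\begin{thm}[Almost sure consensus]\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold, and put
$y(k)=\frac1N\sum_{i=1}^N x_i(k)$. Then almost surely, for every
$i\in\mathcal{V}$,

1) $\lim_{k\to\infty}\|x_i(k)-y(k)\|=0$;

2) $\sum_{k}\beta_k\|x_i(k)-y(k)\|<\infty$.
\end{thm}

\begin{rem}\label{rem1}
A consensus rate with an exponent $\tau<\delta_2-\frac12$ is announced
without proof in \cite[Remark 1]{YL}. We show in the Appendix that, for
every $\tau<\delta_2-\delta_1$,
\begin{equation}\label{rate}
\lim_{k\to\infty}(k+1)^\tau\|x_i(k)-y(k)\|=0\quad a.s.
\end{equation}
This covers all those exponents, because $\delta_1\le\frac12$. The proofs
of the two theorems do not use \eqref{rate}.
\end{rem}

\begin{thm}[Almost sure convergence to a common minimizer]\label{thm2}
Let Assumptions \ref{as1}--\ref{as3} hold. Then almost surely there is a
point $x^*\in X^*$ such that
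\[
\lim_{k\to\infty}x_i(k)=x^*\qquad\text{for all } i\in\mathcal{V}.
\]
\end{thm}

\begin{rem}\label{rem2}
The proofs of both theorems use Assumption \ref{as3} only through
\eqref{gen}. They therefore cover a constant $\alpha_k\le\frac12$, and all
step-sizes \eqref{steps} with $0<\delta_1<2\delta_2-1\le1$. The last
condition in \eqref{gen} already appears, for independent graphs, in
\cite{SN}.
\end{rem}

\section{The Proof of Main Results}

Let $X(k),D(k)\in\mathbb{R}^{N\times n}$ have rows $x_i(k)^T$ and
$d_i(k)^T$, and put $L_q=I_N-A_q$ and $b=\sqrt N\,l$. Then
$\|D(k)\|\le b$, and \eqref{update} reads
\begin{equation}\label{compact}
X(k+1)=X(k)-\alpha_kL_{\theta(k)}X(k)-\beta_kD(k).
\end{equation}
We measure the whole disagreement, the disagreement seen by the current
graph, and the optimality gap by
\begin{gather*}
e_k=\|X(k)-\one y(k)^T\|,\qquad r_k=\|L_{\theta(k)}X(k)\|,\\
\Delta_k=f(y(k))-f^*\ge0.
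\end{gather*}

Jensen's inequality and double stochasticity give $\|A_qZ\|\le\|Z\|$ for
every $Z\in\mathbb{R}^{N\times n}$. Hence $\|L_qZ\|\le2\|Z\|$, and since
$L_q\one=0$, also $\|L_qX(k)\|\le2e_k$. Moreover, for
$0\le\alpha\le\frac12$,
\begin{equation}\label{avg}
\begin{split}
&\|Z-\alpha L_qZ\|^2\\
&\ =(1-\alpha)\|Z\|^2+\alpha\|A_qZ\|^2-\alpha(1-\alpha)\|L_qZ\|^2\\
&\ \le\|Z\|^2-\tfrac{\alpha}{2}\|L_qZ\|^2.
\end{split}
\end{equation}

Let $w_q(k)=\inf\{t\ge0:\theta(k+t)=q\}$ be the waiting time for
$\mathcal{G}_q$ at time $k$, and define
\begin{equation}\label{psi}
\Psi_k=\sum_{q=1}^m w_q(k)\,\|L_qX(k)\|,
\end{equation}
together with $T_k=1+\sum_{q=1}^m w_q(k+1)$. These quantities depend on
the future of the chain. This does no harm, as we use $\Psi_k$ on one
sample path at a time.

\begin{lem}\label{lem1}
There is a constant $\sigma>0$ such that, on every path with finite
waiting times and for all $k\ge k_0$,
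\begin{equation}\label{key}
\Psi_{k+1}\le\Psi_k-\sigma e_k+2T_k(r_k+b\beta_k).
\end{equation}
\end{lem}

Lemma \ref{lem1} records that waiting times count down, and its short
proof is in the Appendix. The next lemma contains all the probability that
the two theorems need.

\begin{lem}\label{lem2}
For every $p\ge1$, $\sup_k\mathbb{E}[T_k^p]<\infty$. Almost surely, all
waiting times are finite and
\begin{equation}\label{good}
\sum_k T_k^2\beta_k^2/\alpha_k<\infty.
\end{equation}
\end{lem}

\textbf{Proof:} The chain is finite and irreducible, so there is
$\zeta>0$ such that, from any state, any given state is reached in fewer
than $m$ steps with probability at least $\zeta$. By the Markov property,
$\mathbb{P}(w_q(k)\ge sm)\le(1-\zeta)^s$ for all $q$, $k$ and integers
$s\ge1$. This gives finiteness and the moment bounds. By the case $p=2$
and \eqref{gen}, the series \eqref{good} has finite expectation.
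\hfill$\Box$

\vskip 2mm
In the next two proofs we fix a path with finite waiting times on which
\eqref{good} holds, and we take $k\ge k_0$.

\vskip 2mm
{\bf Proof of Theorem \ref{thm1}, statement 2):}
Take any $x\in X^*$, and put $Z=X(k)-\one x^T$ and $V_k=\|Z\|^2$. The
subgradient inequality and the Lipschitz property give
\[
\langle D(k),Z\rangle\ge\sum_{i=1}^N\big(f_i(x_i(k))-f_i(x)\big)
\ge\Delta_k-be_k .
\]
As $\|\alpha_kL_{\theta(k)}Z\|=\alpha_kr_k\le e_k$, it follows that
\[
\langle D(k),Z-\alpha_kL_{\theta(k)}Z\rangle\ge\Delta_k-2be_k .
\]
By \eqref{compact},
$V_{k+1}=\|(Z-\alpha_kL_{\theta(k)}Z)-\beta_kD(k)\|^2$. Expanding the
square and using \eqref{avg}, we get
\begin{equation}\label{descent}
V_{k+1}\le V_k-\tfrac{\alpha_k}{2}r_k^2-2\beta_k\Delta_k
+4b\beta_ke_k+b^2\beta_k^2 .
\end{equation}

Now put $\kappa=(4b+2)/\sigma$ and
\[
W_k=V_k+\kappa\beta_k\Psi_k\ge0 .
\]
Add $\kappa\beta_k$ times \eqref{key} to \eqref{descent}. Since
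$\beta_{k+1}\le\beta_k$,
\begin{equation*}
\begin{split}
W_{k+1}\le W_k&-2\beta_k(\Delta_k+e_k)+(b^2+2\kappa bT_k)\beta_k^2\\
&+\big[2\kappa\beta_kT_kr_k-\tfrac{\alpha_k}{2}r_k^2\big].
\end{split}
\end{equation*}
The bracket is a quadratic in $r_k$ with maximum
$2\kappa^2T_k^2\beta_k^2/\alpha_k$. Because $T_k\ge1\ge\alpha_k$, we
obtain, with $C=2\kappa^2+2\kappa b+b^2$,
\begin{equation}\label{main}
W_{k+1}\le W_k-2\beta_k(\Delta_k+e_k)+C\,T_k^2\beta_k^2/\alpha_k .
\end{equation}
Summing over $k$ and using \eqref{good} yields
\begin{equation}\label{sum}
\sum_k\beta_k(\Delta_k+e_k)<\infty .
\end{equation}
This contains statement 2), as $\|x_i(k)-y(k)\|\le e_k$.
\hfill$\Box$

\vskip 2mm
{\bf Proof of Theorem \ref{thm2} and of Theorem \ref{thm1}, statement 1):}
By \eqref{sum} and \eqref{gen}, the sequence
$\varepsilon_k=4b\beta_ke_k+b^2\beta_k^2$ is summable. By \eqref{descent},
$V_k+\sum_{s\ge k}\varepsilon_s$ is nonincreasing. Hence
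$\|X(k)-\one x^T\|$ converges for every $x\in X^*$, and in particular
$y(k)$ is bounded.

Since $\sum_k\beta_k=\infty$, \eqref{sum} provides a subsequence along
which $\Delta_k+e_k\to0$. Along a further subsequence, $y(k)$ tends to a
point $x^*$, which lies in $X^*$ by continuity of $f$. The convergent
sequence $\|X(k)-\one x^{*T}\|$ tends to $0$ along this subsequence, so its
limit is $0$. Thus $x_i(k)\to x^*$ for all $i$, and consequently
$x_i(k)-y(k)\to0$.
\hfill$\Box$

\subsection{An Example}

\begin{exa}
We check that the exponents in Remarks \ref{rem1} and \ref{rem2} are sharp
for the consensus estimates. Take $N=2$, $n=m=1$, $f_1(x)=-x$ and
$f_2(x)=x$, and let all entries of $A_1$ equal $\frac12$. Use
\eqref{steps} with $a_1\le1$ and $0<\delta_1<\delta_2\le1$, and start from
$x_1(0)=-x_2(0)=\beta_0/\alpha_0$. Then $y(k)=0$ and
\[
x_1(k+1)=(1-\alpha_k)x_1(k)+\beta_k .
\]
As $\beta_k/\alpha_k$ decreases, induction gives
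$x_1(k)\ge\beta_k/\alpha_k$. So \eqref{rate} fails for
$\tau=\delta_2-\delta_1$, and statement 2) of Theorem \ref{thm1} fails when
$\delta_1\ge2\delta_2-1$.
\end{exa}

\section{Conclusions}

In this paper, we derived the consensus and optimality theorems of Yi and
Li from the single pathwise inequality \eqref{main}, under the weaker
step-size conditions \eqref{gen}. The argument applies unchanged to any
switching sequence, Markovian or not, whose waiting times satisfy
\eqref{good}. It would be interesting to adapt it to noisy links and to
networks that are balanced only in expectation.

\section*{Appendix: Proof of the key lemma and of the rate}

{\bf Proof of Lemma \ref{lem1}:}
Suppose that $L_qZ=0$ for all $q$, and let $v$ be a column of $Z$, so that
$v=A_qv$ for all $q$. If $v_i$ is a largest entry of $v$, then $v_j=v_i$
for every edge $(j,i)$ of the union graph. By strong connectivity, $v$ is
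constant. Hence $Z\mapsto\sum_q\|L_qZ\|$ is a norm on the
finite-dimensional space $\{Z:\one^TZ=0\}$, and there it is at least
$\sigma\|Z\|$ for some $\sigma>0$. Taking $Z=X(k)-\one y(k)^T$ gives
$\sum_q\|L_qX(k)\|\ge\sigma e_k$.

If $q\ne\theta(k)$, then $w_q(k+1)=w_q(k)-1$. If $q=\theta(k)$, then
$w_q(k)=0$, so $w_q(k+1)\le w_q(k)-1+T_k$. Therefore
\[
\sum_q w_q(k+1)\|L_qX(k)\|\le\Psi_k-\sigma e_k+T_kr_k .
\]
Replacing $X(k)$ by $X(k+1)$ turns the left side into $\Psi_{k+1}$ and
increases it by at most
\[
2T_k\|X(k+1)-X(k)\|\le2T_k(\alpha_kr_k+b\beta_k).
\]
Since $2\alpha_k\le1$, this proves \eqref{key}.
\hfill$\Box$

\vskip 2mm
{\bf Proof of the rate \eqref{rate} in Remark \ref{rem1}:}
Choose $\delta$ with $\delta_1<\delta<\min\{1,\delta_2-\tau\}$, and put
$\mu_k=(k+1)^{-\delta}$ and $U_k=e_k+\mu_k\Psi_k$. For
$p>1/(\delta-\delta_1)$, Lemma \ref{lem2} shows that
$\sum_k(\mu_kT_k^2/\alpha_k)^p$ has finite expectation. So almost surely
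$\mu_kT_k^2/\alpha_k\to0$, and then also $\mu_kT_k\to0$. Fix such a path.
The inequalities below hold for all large $k$.

Put $Z=X(k)-\one y(k)^T$ and $\rho_k=\|Z-\alpha_kL_{\theta(k)}Z\|$. The
mean minimizes the sum of squared distances, so
\[
e_{k+1}\le\|X(k+1)-\one y(k)^T\|\le\rho_k+b\beta_k .
\]
By \eqref{avg}, $\rho_k^2+\frac{\alpha_k}{2}r_k^2\le e_k^2$, and the
Cauchy--Schwarz inequality gives
\begin{equation*}
\begin{split}
\rho_k+2\mu_kT_kr_k&\le\big(1+8\mu_k^2T_k^2/\alpha_k\big)^{1/2}e_k\\
&\le\big(1+\tfrac{\sigma}{2}\mu_k\big)e_k .
\end{split}
\end{equation*}
Together with \eqref{key}, $\mu_{k+1}\le\mu_k$ and $2\mu_kT_k\le1$, these
bounds yield $U_{k+1}\le U_k-\frac{\sigma}{2}\mu_ke_k+2b\beta_k$. Also
$\Psi_k\le2T_{k-1}e_k$, so that $U_k\le2e_k$. Hence, with
$s_k=\beta_k/\mu_k$,
\[
U_{k+1}\le\big(1-\tfrac{\sigma}{4}\mu_k\big)U_k+2b\mu_ks_k .
\]
Finally, $\sigma\mu_k\le4$, and
$s_{k+1}/s_k=1+O(1/k)\ge1-\frac{\sigma}{8}\mu_k$ because $\delta<1$.

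Let all of this hold for $k\ge k_1$, and set
$M=\max\{U_{k_1}/s_{k_1},16b/\sigma\}$. If $k\ge k_1$ and $U_k\le Ms_k$,
then
\[
U_{k+1}\le\big(1-\tfrac{\sigma}{8}\mu_k\big)Ms_k\le Ms_{k+1}.
\]
By induction, $e_k\le U_k\le Ma_2(k+1)^{\delta-\delta_2}$ for $k\ge k_1$,
and \eqref{rate} follows from $\delta-\delta_2<-\tau$.
\hfill$\Box$

\end{document}
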